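\documentclass[aps,prb,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}

\title{Transmission zeros of a chaotic quantum dot in a weak magnetic field:\\
Exact statistics in the orthogonal--unitary crossover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The zeros of the transmission amplitude are studied for a random-matrix quantum dot
with partially broken time-reversal symmetry and two leads of $m$ channels each. The
matrix elements and the real coupling amplitudes are independent, with fixed laws
having exponential tails. We prove that, as the matrix size grows, the zeros near any
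bulk energy converge to a point process that depends only on $m$ and on one crossover
parameter. All its correlation functions are obtained as finite-dimensional integrals,
and its mean density is reduced to a simple factorized form. This gives the
distribution of the widths of phase lapses throughout the crossover. For $m=1$ at the
band center it also gives the mean logarithm of the limiting conductance, whose field
dependence is the same for all coupling strengths and has a cusp at zero field.
\end{abstract}
\maketitle

\section{Introduction}

The phase that an electron acquires in passing through a quantum dot can be measured
by interferometry. It rises by $\pi$ across a resonance and drops abruptly between
resonances \cite{Schuster}. For noninteracting electrons such lapses occur at zeros of
the transmission amplitude, which time-reversal symmetry can pin to the real energy
axis \cite{Lee,KG}. A weak magnetic field moves the zeros into the complex plane, and
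each lapse acquires a width and a direction \cite{Molina}. The zeros result from
interference between levels, so their statistics involves the energies, amplitudes and
phases of many eigenfunctions at once.

Let $H$ be the $N\times N$ Hamiltonian of the closed dot and $G(z)=(H-z)^{-1}$. Real
$N\times m$ matrices $a$ and $b$ couple the dot to the right and left leads, with
strengths $\alpha=\diag(\alpha_R1_m,\alpha_L1_m)>0$. Put $W=(a,b)$ and $K=W^TGW$. The
transmission matrix $t$ is the upper right block of the scattering matrix
$2(1-i\alpha^{1/2}K\alpha^{1/2})^{-1}-1$, whence
\begin{equation}
\det t(z)=\frac{\text{const}\cdot p(z)}{\det(H-z-iW\alpha W^T)},\qquad
p(z)=\det(H-z)\det K_{ab}(z),\qquad K_{ab}=a^TGb .
\end{equation}
The \emph{transmission zeros} are the roots $z_j=x_j+iy_j$ of the polynomial $p$. They
do not depend on $\alpha$. The denominator supplies the Friedel phase, and the rest of
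the transmission phase obeys
\begin{equation}
\frac{d}{dx}\arg p(x)=\sum_j\frac{y_j}{(x-x_j)^2+y_j^2}.
\end{equation}
Each zero thus produces a step $\pi\operatorname{sgn}y_j$ of width $|y_j|$. We use
units in which the mean level spacing is $\pi$, and describe the zeros in the limit
$N\to\infty$ by
\begin{equation}
R_n[F]=\Big\langle\sum_{j_1,\dots,j_n\ \text{distinct}}F(z_{j_1},\dots,z_{j_n})\Big\rangle,
\qquad R_1[F]=\frac1\pi\int F(x+iy)\rho(y)\,dx\,dy .
\label{def}
\end{equation}
The function $\rho$ is the distribution of the signed widths of the steps.

Much is known about a \emph{single} eigenfunction in the crossover between orthogonal
and unitary symmetry \cite{SI,FE}. Kanzieper and Freilikher \cite{KF} modeled it by
real and imaginary parts with relative weight $\gamma$, expressed its statistics
through $X=(\gamma+\gamma^{-1})/2$, and found that an arbitrarily small flux removes
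the singularity of the peak-height distribution at zero. Van Langen, Brouwer and
Beenakker \cite{LBB} showed that $\gamma$ fluctuates, and computed its law. More recent
work treats the transmission amplitude at one energy \cite{GAG} and the universality of
the levels \cite{MP}. The closest results on complex zeros concern the pure symmetry
classes. They cover non-Hermitian perturbations of the unitary ensemble \cite{FK},
zeros of a lossy scattering matrix \cite{FSK}, and real asymmetric perturbations of the
orthogonal ensemble \cite{Efetov}. We know of no result for transmission zeros between
these limits, even for their mean density.

Here the problem is solved for every value $\epsilon>0$ of the crossover parameter, in
the model specified in Sec.~II. Theorem~\ref{univ} establishes a universal limit,
Theorem~\ref{corr} gives all $R_n$, and Theorem~\ref{dens} evaluates $\rho$. For
single-channel leads the result is
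\begin{equation}
\rho(y)=\frac12\int_{-1}^1d\nu\,(1-\nu^2)e^{-2|y|(1-\nu)}
-\int_1^\infty dX\int_{-1}^1d\nu\,\nu(X-\nu)\,e^{-2|y|(X-\nu)-\epsilon(X^2-\nu^2)} .
\label{rho1}
\end{equation}
The parameter $X$ of Ref.~\cite{KF} enters the derivation as an integration variable
describing the wave inside the dot at a zero. Equation~(\ref{rho1}) is applied to the
conductance in Sec.~IV.

\section{Random-matrix model and its universal limit}

Call a real random variable standard if it has mean zero, variance one and a finite
exponential moment. Following Pandey and Mehta \cite{PM}, we take
\begin{equation}
H=S+iA,\qquad S=S^T,\qquad A=-A^T ,
\end{equation}
with $S$, $A$ and $W$ real and independent. Each of the families $S_{ij}/\sqrt N$
($i\le j$), $A_{ij}/\sqrt{\epsilon/2}$ ($i<j$) and $W_{ij}$ consists of independent
copies of a standard variable. The three laws may differ, and they do not depend on
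$N$. We also allow $S$ to be drawn from the Gaussian orthogonal ensemble (GOE),
$\av{S_{ij}^2}=N(1+\delta_{ij})$. The \emph{Gaussian model} has this $S$ and Gaussian
$A$ and $W$. The numbers $m\ge1$ and $\epsilon>0$ are fixed. Physically,
$\sqrt\epsilon$ is the crossover parameter of Ref.~\cite{LBB}, proportional to the flux.

\begin{theorem}\label{univ}
There is a point process $\Xi_{m,\epsilon}$ in $\mathbb C$, invariant under real
translations, with the following property. For every $|E|<2$ and every choice of the
three laws, the points $(1-E^2/4)^{1/2}(z_j-NE)$ converge in law, in the vague
topology, to $\Xi_{m,\epsilon(1-E^2/4)}$ as $N\to\infty$.
\end{theorem}

As in Ref.~\cite{AW}, we pass to the limit in Herglotz functions, that is, analytic
functions on the upper half-plane with nonnegative imaginary part. Here they are
$\tau=\tr G$ and $K$. Every such function $\Phi$ satisfies
\begin{equation}
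|\Phi(z)|\le C_{z,y}|\Phi(iy)|,\qquad \Im\Phi(z)\le C_{z,y}\Im\Phi(iy).
\label{herg}
\end{equation}
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. If
$Y$ is a fixed matrix, then
\begin{equation}
\av{\|W^TYW-(\tr Y)1_{2m}\|_2^2}\le C\|Y\|_2^2 .
\label{quad}
\end{equation}

\subsection{Decoupling of distant levels}

\begin{lemma}\label{loc}
Let $D$ be a finite real diagonal matrix, $P$ a diagonal projection, $\lambda$ a real
number, and $A$ Gaussian as above. Put $G=(D+iA-z)^{-1}$ and $G_0=(D-z)^{-1}$. Let $G_1$
be the resolvent of the compression of $D+iA-\epsilon\lambda/2$ to $\ker P$, extended by
zero. There is $y_0(\epsilon,\lambda)\ge1$ such that, if
\[
|\tr(1-P)G_0(iy)|\le2,\qquad |\tr PG_0(iy)-\lambda|\le\delta\le1
\]
for some $y\ge y_0$, then
\begin{align}
\av{|\tr(G-G_0)|^2+\|G-G_0\|_2^2}&\le Cy^{-2}&&\text{at } z=iy,\label{la}\\
\av{|\tr(G-G_1)-\lambda|+\|G-G_1\|_2^2}&\le C_{z,y}\,\delta^{1/2}&&\text{for }\Im z>0.\label{lb}
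\end{align}
The constants do not depend on $D$, $P$ or the dimension.
\end{lemma}

\begin{proof}
First let $z=iy$. For a fixed matrix $B$, the resolvent identity and Gaussian
integration by parts give
\begin{equation}
\av{\tr(G-G_0)B}=\frac\epsilon2\av{\tau\tr Y-\tr G^TY},\qquad Y=G_0BG .
\label{ibp}
\end{equation}
The right side is at most $\frac\epsilon2\av{(|\tau|+1)\|Y\|_1}$ in modulus. For
$\Pi=1$ or $P$ put $\tau_\Pi=\tr\Pi G$ and $\tau^0_\Pi=\tr\Pi G_0$, so that
$\|\Pi G\|_2^2=\Im\tau_\Pi/y$. Equation~(\ref{ibp}) with $B=\Pi$ and the Gaussian
Poincar\'e inequality yield
\begin{equation}
|\av{\tau_\Pi}-\tau_\Pi^0|\le\frac Cy\av{(|\tau|+1)(\Im\tau^0_\Pi\,\Im\tau_\Pi)^{1/2}},
\qquad \operatorname{Var}\tau_\Pi\le\frac C{y^3}\av{\Im\tau_\Pi}.
\label{two}
\end{equation}
Take $\Pi=1$ and $M=\av{|\tau|^2}^{1/2}$. Then $M\le|\lambda|+3+C(1+M)^{3/2}/y$. As the
variance of $A$ is raised from zero, $M$ changes continuously, and for large $y$ it
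cannot reach $|\lambda|+4$. The bound on the trace in Eq.~(\ref{la}) now follows from
Eq.~(\ref{two}). The bound on the norm follows from Eq.~(\ref{ibp}) with $B=G_0^*$ and
from the identity
\begin{equation}
\|G-\tilde G\|_2^2=\frac{\Im\tr(G-\tilde G)}{\Im z}-2\Re\tr(G-\tilde G)\tilde G^*,
\label{hs}
\end{equation}
valid for the resolvents of any two Hermitian matrices.

For $\Pi=P$, Eq.~(\ref{two}) gives
$\av{\Im\tau_P}\le\delta+C(\delta\av{\Im\tau_P})^{1/2}$. Hence
$\av{\Im\tau_P}\le C\delta$ and $\av{|\tau_P-\lambda|^2}\le C\delta$. By
Eq.~(\ref{herg}) these bounds hold at every $z$, as do $|\tau^0_P-\lambda|\le C\delta$
and $\av{|\tau|^2}\le C$. The same argument applied to the compression gives
$\av{|\tr G_1|^2}\le C$.

Now put $\tilde G=G_1+PG_0$, let $B$ be $1$ or $\tilde G^*$, and let $Y=\tilde GBG$.
Denote by $\av{\cdot}'$ the average over those $A_{ij}$ that have at least one index in
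the range of $P$, and by $\sum'$ the sum over such pairs. Integration by parts gives
\[
\av{\tr(G-\tilde G)B}'=\frac\epsilon2
\av{\tau\tr PY+(\tau_P-\lambda)\tr(1-P)Y-{\textstyle\sum'}G_{ij}Y_{ij}}' .
\]
Up to constants, the three terms are bounded by $|\tau|\|PG_0\|_2\|G\|_2$,
$|\tau_P-\lambda|\|\tilde G\|_2\|G\|_2$ and $\|PG\|_2\|G\|_2$. Each has mean
$O(\delta^{1/2})$. The variance of $\tau$ under $\av{\cdot}'$ is at most
$C\av{\|PG\|_2^2}'$, which has mean $O(\delta)$. With Eq.~(\ref{hs}) this proves
Eq.~(\ref{lb}).
\end{proof}

\subsection{The limiting process}

Let $\{s_j\}$ be the bulk limit of the GOE levels, with density $1/\pi$. Its two-level
cluster function is integrable, so
$\operatorname{Var}\sum_jh(s_j)\le C\int|h|^2$. Put $D=\diag(s_j)$, and take infinite
Gaussian arrays $A$ and $W$. Let $G_R$ be the resolvent of $D+iA$ compressed to the
levels $|s_j|\le R$, extended by zero.

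The sum of $(s_j-iy)^{-1}$ over $|s_j|\le R$ has mean $(2i/\pi)\arctan(R/y)$ and
variance $O(1/y)$. The sum over $R<|s_j|\le R'$ has mean $O(y/R)$ and variance $O(1/R)$.
Choose $y$ large and then $R$ large. Equations~(\ref{lb}) and (\ref{quad}), with
$\lambda=0$, show that $G_R$ converges in probability in the Hilbert--Schmidt norm, and
that $\tr G_R$ and $W^TG_RW$ converge in probability. Call the limits $G$, $\tau$ and
$K$. A fixed shift of the window does not change them, by the same estimate. Hence the
law of $(\tau,K)$ is invariant under real translations. From Eq.~(\ref{la}) with $P=0$,
\begin{equation}
\operatorname{Prob}(|\tau(iy)-i|>\delta)\le\frac C{\delta^2y}\quad(\delta\le1),\qquad
y\|G(iy)-G_0(iy)\|_2^2\to0\ \text{in probability as }y\to\infty .
\label{far}
\end{equation}
Since $\|G(iy)\|\le1/y$ and $\|G(iy)\|_2^2=\Im\tau(iy)/y$, the rank of $G(iy)$ exceeds
$m$ with probability tending to one. In that case $\det K_{ab}(iy)$ is a nonzero Gaussian
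polynomial in $W$. Therefore $\det K_{ab}\not\equiv0$ almost surely.

The zeros can be read off from $(\tau,K)$. If such pairs converge in the upper
half-plane, the counting measures of the levels converge vaguely. By Vitali's theorem
the functions $K$, extended by $K(\bar z)=K(z)^*$, then converge locally uniformly away
from the limiting levels. The number of zeros of $p$ in a disk equals the number of
levels in it plus the winding number of $\det K_{ab}$ along its boundary. We
\emph{define} $\Xi_{m,\epsilon}$ by applying this rule to the limiting pair. The rule is
continuous at every pair with $\det K_{ab}\not\equiv0$.

\begin{proof}[Proof of Theorem~\ref{univ}]
Replace $H$ by $(1-E^2/4)^{1/2}(H-NE)$ and rename the new crossover parameter
$\epsilon$. Let $D=\diag(s_j)$ now contain the rescaled eigenvalues of $S$, and put
$\lambda=-E/\sqrt{4-E^2}$. We use three known facts.

(i) The correlation functions of $\{s_j\}$ converge vaguely to those of the bulk GOE
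process \cite{BEYY}. Hence the points converge in law.

(ii) $\tr G_0(iy)\to\lambda+i$ in probability as $N\to\infty$ and then $y\to\infty$. For
identically distributed entries the mean deviation of this trace from its semicircle
value is $O(1/y)$ \cite{GNTT}. For the GOE the mean square deviation of the number of
levels in an interval of length $r$ is $O(\ln(2+r))$ \cite{NV}.

(iii) For every $\delta>0$, outside an event whose probability is smaller than any
power of $1/N$, all eigenvector components of $S$ and $H$ are at most $N^{-1/2+\delta}$
and every unit interval contains at most $N^\delta$ levels \cite{EYY}. This does not
require the $A_{ij}$ to have identical laws.

Fix $\Im z>0$. Outside an event of the same kind, (iii) gives
$|G_{ij}|\le N^{-1+C\delta}$. Since $\sum_j|G_{ij}|^2=\Im G_{ii}/\Im z$, the entries of
$GW$ and $W^TG$ are at most $N^{-1/2+C\delta}$. These bounds survive a change of one
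$A_{ij}$ by $N^\delta$. The $l$th derivatives of $\tau$ and $K$ in $A_{ij}$, $l\le3$,
are therefore $O(N^{-l+C\delta})$. Replace the $A_{ij}$ one at a time by Gaussians, as
in Ref.~\cite{TV}. The average of a smooth compactly supported function of finitely many
values of $(\tau,K)$ changes in total by $O(N^{-1+C\delta})$. So we may assume that $A$
is Gaussian, and then it has the same law in the eigenbasis of $S$.

Let $P$ project on the levels $|s_j|>R$. We have
\[
\tr PG_0(iy)=\tr G_0(iR)+\sum_jh(s_j),\qquad
h(s)=\frac{1_{|s|>R}}{s-iy}-\frac1{s-iR}=O(s^{-2}).
\]
The last sum converges in law to the corresponding sum for the bulk process, by (i),
(ii) and the bound $\sum_{|s_j|>r}s_j^{-2}\le(2/r)\Im\tr G_0(ir)$. That sum has mean
$-i+O(y/R)$ and variance $O(1/R)$. Hence $\tr PG_0(iy)\to\lambda$ in probability as
$N\to\infty$ and then $R\to\infty$. The other hypothesis of Lemma~\ref{loc} holds with
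limiting probability $1-O(1/y)$.

By Eqs.~(\ref{lb}) and (\ref{quad}), $(\tau,K)$ is thus approximated by
$(\tr G_1+\lambda,\,W^TG_1W+\lambda)$. For fixed $R$, the projections of $W$ on the
retained eigenvectors of $S$ become independent Gaussians, conditionally on $S$, by (iii)
and Lindeberg's theorem. So $(\tau,K)$ converges in law to the limiting pair evaluated at
$z+\epsilon\lambda/2$, plus $\lambda$. The added multiple of the identity does not affect
$K_{ab}$, and the real shift does not affect the law.
\end{proof}

\section{Distribution of transmission zeros}

\subsection{Correlation functions}

Fix $n\ge1$. For $X_j=(\gamma_j+\gamma_j^{-1})/2$ with $0<\gamma_j<1$, let $\Psi$ be the
$2n\times n$ matrix with columns
\begin{equation}
\psi_j=\frac{e_{2j-1}+i\gamma_je_{2j}}{\sqrt{1+\gamma_j^2}} .
\label{frame}
\end{equation}
Let $\ell$ be the $n\times2n$ matrix with $\ell\Psi=0$ and $\ell\bar\Psi=1$. For a complex
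matrix $B$ with $n$ columns, $[B]$ denotes the real matrix with $[B]\Psi=B$. Put
$I=[i\Psi]$. We need the following independent random objects.

\begin{itemize}
\item Real Gaussian matrices $b_0$ ($2n\times m$) and $k$ ($m\times2n$) with entries of
variance one, and an antisymmetric $A_0$ ($2n\times2n$) with entries of variance
$\epsilon/2$.
\item Real Gaussian rows $a_1,b_1$ of length $m$ and variance one, and $A_1$ of length
$2n$ and variance $\epsilon/2$.
\item The matrix $Q=g\diag(1_n,-1_n,1_n,-1_n)g^{-1}$. Here $g$ is Haar distributed among
the unitary matrices with $gJg^T=J$, where
$J=\left(\begin{smallmatrix}0&1_{2n}\\-1_{2n}&0\end{smallmatrix}\right)$.
\end{itemize}

For a complex $n\times n$ matrix $Z$ with eigenvalues $z_1,\dots,z_n$, define
\begin{gather}
\Sigma=[\Psi Z]+b_0k-A_0I,\qquad
h(z)=\begin{pmatrix}\bar Z-z+2i\ell A_0\bar\Psi&\ \ell b_0\\0&0_m\end{pmatrix},\label{sig}\\
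u=\big((b_1k-A_1(I+i))\ell^T,\ a_1\big),\qquad v=\big(2iA_1\bar\Psi,\ b_1\big).\label{uv}
\end{gather}
Let $w_1,\dots,w_{4n}$ be the rows $u,\bar v,v,\bar u$, each repeated $n$ times. Let
$\mathcal C$ be the antisymmetric matrix with blocks
$i(QJ)_{\mu\mu'}\av{w_\mu^Tw_{\mu'}}$, where the average is over $a_1,b_1,A_1$ only. Put
$\mathsf h=\diag(h(z_1),\dots,h(z_n),h(z_1)^*,\dots,h(z_n)^*)$,
$\mathsf z=\diag(z_1,\dots,z_n,\bar z_1,\dots,\bar z_n)$, $\Lambda=\diag(1_{2n},-1_{2n})$ and
\begin{equation}
\mathcal P=\exp\Big[\frac\epsilon8\tr(Q\Lambda)^2-\frac i2\tr Q\diag(\mathsf z,\mathsf z)\Big]\,
\Pf\left[\begin{pmatrix}0&\mathsf h\\-\mathsf h^T&0\end{pmatrix}-\mathcal C\right].
\label{P}
\end{equation}
The sign of the Pfaffian is fixed by
$\Pf\left(\begin{smallmatrix}0&B\\-B^T&0\end{smallmatrix}\right)=\det B$.

\begin{theorem}\label{corr}
For every symmetric continuous $F$ of compact support, the process $\Xi_{m,\epsilon}$ has
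\begin{equation}
R_n[F]=c_n\int_{(1,\infty)^n}dX\prod_{i<j}|X_i^2-X_j^2|\;e^{-\epsilon\sum_j(X_j^2-1/2)}
\int_{\mathbb C^{n\times n}}dZ\,F(z_1,\dots,z_n)
\Big\langle\mathcal P\prod_{i<j}\delta(\Sigma_{ij}-\Sigma_{ji})\Big\rangle ,
\label{Rn}
\end{equation}
where the average is over $b_0,k,A_0,Q$ and
$c_n=2^{n^2}\pi^{-n}(2n-1)!!\big/\prod_{l=0}^{2n-1}(2l+1)!!$.
\end{theorem}

\begin{proof}
It suffices to show that the averages (\ref{def}) in the Gaussian model converge to
Eq.~(\ref{Rn}) for every $n$. All moments of the number of zeros in a compact set are then
bounded, and Theorem~\ref{univ} identifies the limits. We split off an invariant subspace,
as was done for asymmetric matrices in Ref.~\cite{Edelman} and for one eigenvector of $H$
in Ref.~\cite{SI}.

\emph{Step 1: counting invariant subspaces.} Almost surely $p$ is proportional to the
characteristic polynomial of $(1-b(a^Tb)^{-1}a^T)H$ on $\ker a^T$. Its discriminant is a
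rational function of the entries that does not vanish identically (take $a=b$), so the
zeros are simple. Sets of $n$ zeros therefore correspond to solutions of
\begin{equation}
H\Psi=\Psi Z+b\kappa,\qquad a^T\Psi=0,
\label{inv}
\end{equation}
where for the moment $\Psi$ is an orthonormal $n$-frame in $\mathbb C^N$, taken modulo
$U(n)$, and $\kappa\in\mathbb C^{m\times n}$.

After elimination of $Z$ the first equation reads $(1-\Psi\Psi^*)(H\Psi-b\kappa)=0$. It
imposes as many real conditions on $H$ as the Grassmannian has dimensions. Subspaces that
contain a real vector have real codimension $N-2n+1$, while $\kappa$ has only $2mn$ real
parameters. So for large $N$, almost surely no solution contains a real vector. On the
remaining open set the two equations define a nondegenerate Gaussian field for fixed $b$.
Its derivative at a solution is the complex linear map
\[
(\delta\Psi,\delta\kappa)\mapsto
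\big((1-\Psi\Psi^*)(H\delta\Psi-\delta\Psi Z-b\,\delta\kappa),\ a^T\delta\Psi\big).
\]
Triangularizing $Z$, we see that its determinant is $\pm\prod_j\mathcal J(z_j)$, where
$\mathcal J(z)$ is the determinant of
$\left(\begin{smallmatrix}H-z&b\\a^T&0\end{smallmatrix}\right)$ compressed to
$\Psi^\perp\oplus\mathbb C^m$. The Kac--Rice formula with weights
\cite[Theorems 6.2 and 6.4]{AzW} gives, after $Z$ is reinstated by a $\delta$ function,
\begin{equation}
\av{\sum F}=n!\int d\Psi\,d\kappa\,dZ\,F\,
\Big\langle\delta(H\Psi-\Psi Z-b\kappa)\,\delta(a^T\Psi)\prod_j|\mathcal J(z_j)|^2\Big\rangle .
\label{KR}
\end{equation}
The total volume of $d\Psi$ is $\pi^{n(N-n)}\prod_{j=1}^n(j-1)!/(N-j)!$.

\emph{Step 2: real form.} Choose the frame so that $\Psi^T\Psi$ is diagonal and nonnegative.
A real rotation, which preserves the model, then brings it to the form (\ref{frame}). The
matrix $\Psi^T\Psi$ is a corner of a matrix from the circular orthogonal ensemble. Its
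transmission eigenvalues $T_j=X_j^{-2}$ have density proportional to
$\prod_{i<j}|T_i-T_j|\prod_jT_j^{(N-2n-1)/2}$ \cite{Been}. So the $X_j$ have density
proportional to $\prod_{i<j}|X_i^2-X_j^2|\prod_jX_j^{-N}$. By the Laguerre--Selberg integral,
the total mass of this function is asymptotic to $N^{-n(n+1)/2}\prod_{j=1}^nj!$.

For a real matrix $B$ with $r$ rows, $\delta(B\Psi)=\delta(B)\prod_j(2X_j)^r$. With $r=N$ this
cancels the factors $X_j^{-N}$. The factor from $\delta(a^T\Psi)$ cancels the Jacobian of
$\kappa=k\Psi$. Put $N'=N-2n$. Let $a_0,b_0,A_0$ be the first $2n$ rows of $a$, of $b$ and of
the first $2n$ columns of $A$. Let $a_1,b_1,A_1$ now denote all their other $N'$ rows.
Equation~(\ref{inv}) says that $a_0=0$, and that the first $2n$ columns of $S$ consist of the
blocks $\Sigma$ and $b_1k-A_1I$. Inserting the Gaussian densities, we turn Eq.~(\ref{KR}) into
\begin{gather}
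C_N\int dX\prod_{i<j}|X_i^2-X_j^2|\int\frac{dk\,dZ}{(2\pi)^{mn}}\,F\,
\Big\langle\prod_{i<j}\delta(\Sigma_{ij}-\Sigma_{ji})\,
e^{-\frac{\tr\Sigma^2}{4N}-\frac{\|b_1k-A_1I\|_2^2}{2N}}\prod_j|\mathcal J(z_j)|^2\Big\rangle,
\label{real}\\
C_N\sim\frac{\pi^{n(N-n)}\,2^{nN-n}\,N^{n(n+1)/2}}
{(2\pi N)^{nN'+n(2n+1)/2}\prod_{j=1}^n(N-j)!}.\nonumber
\end{gather}

To compute $\mathcal J$, identify $\Psi^\perp$ with $\mathbb C^N/\Psi$ and use the basis
$e_{2n+1},\dots,e_N,\bar\psi_1,\dots,\bar\psi_n$. By Eq.~(\ref{inv}), a change of
representatives only adds multiples of the columns of $b$ to other columns. Also
$(H-z)\bar\Psi=\bar\Psi(\bar Z-z)+2iA\bar\Psi+b\bar\kappa$, and the last term can be removed in
the same way. Thus
\begin{equation}
\mathcal J(z)=\det\begin{pmatrix}H'-z&v\\u^T&h(z)\end{pmatrix},
\label{J}
\end{equation}
where $H'=S'+iA'$ is the remaining block of $H$, and $u,v$ are given by Eq.~(\ref{uv}) with $N'$
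rows. The block $H'$ is independent of everything else.

\emph{Step 3: averaging the determinants.} The factor $\exp(-\|b_1k-A_1I\|_2^2/2N)$ has mean
\begin{equation}
\det\Big(1+\frac{k^Tk+\frac\epsilon2I^TI}N\Big)^{-N'/2}\longrightarrow
e^{-\|k\|_2^2/2-\epsilon\sum_j(X_j^2-1/2)},
\label{tilt}
\end{equation}
since $\tr I^TI=\sum_j(4X_j^2-2)$. Under the measure weighted by this factor, the rows of
$(a_1,b_1,A_1)$ remain independent centered Gaussians. Their common covariance is bounded and
tends to the original one.

Write the $n$ determinants (\ref{J}), and those of the adjoint matrices, as integrals over
anticommuting variables. Let $\chi_{i\mu},\bar\chi_{i\mu}$, with $\mu\le2n$, belong to the block
$H'$, and put
\[
\hat Q=\sum_{i=1}^{N'}\begin{pmatrix}\chi_i\\ \bar\chi_i\end{pmatrix}(\bar\chi_i^T,\,-\chi_i^T).
\]
The average of $\exp[-\sum_\mu\bar\chi_\mu(H'-\mathsf z_\mu)\chi_\mu]$ over $H'$ equals
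\[
\exp\Big[-\frac N4\tr\hat Q^2-\frac\epsilon8\tr(\hat Q\Lambda)^2
-\frac12\tr\hat Q\diag(\mathsf z,\mathsf z)\Big].
\]
The rows of $u$ and $v$ enter the exponent linearly. Their average is therefore Gaussian in the
remaining anticommuting variables, with blocks $(\hat QJ)_{\mu\mu'}\av{w_\mu^Tw_{\mu'}}$.
Integration over those variables gives the Pfaffian. Hence the average of
$\prod_j|\mathcal J(z_j)|^2$ is the integral over $\chi,\bar\chi$ of
$e^{-N\tr\hat Q^2/4}\mathcal P$, with $iQ$ replaced by $\hat Q$ and with the weighted covariance.

We now use the bosonization formula \cite{LSZ}. It states that the integral of an entire function
of $\hat Q$ over $\chi,\bar\chi$ is a constant multiple of its integral over the circular symplectic
ensemble with the weight $(\det\hat Q)^{-N'/2}$. The doubly degenerate eigenvalues
$e^{i\varphi_1},\dots,e^{i\varphi_{2n}}$ then carry the weight
\[
\prod_{\mu<\mu'}|e^{i\varphi_\mu}-e^{i\varphi_{\mu'}}|^4\,
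\prod_\mu\exp\big(-iN'\varphi_\mu-\tfrac N2e^{2i\varphi_\mu}\big).
\]
The last factor is largest in modulus at $\varphi=\pm\pi/2$. At $\varphi=\pm\pi/2+\theta$ it equals
$(\mp i)^{N'}\exp(N/2-N\theta^2+2in\theta+O(N\theta^3))$. Configurations with $n+l$ eigenvalues near
$i$ and $n-l$ near $-i$ have relative weight of order $N^{-2l^2}$. For $l=0$ the constant phases
cancel, and the weight is asymptotically positive. After normalization, therefore, the complex
measure has bounded total variation and converges weakly to the law of $iQ$.

The normalizing constant is $M_N=\av{(\det S')^{2n}}$. The variable $N^{-N'/2}|\det S'|$ has the law
of $\zeta\,\zeta_3^2\zeta_5^2\cdots\zeta^2_{2\lceil N'/2\rceil-1}$ \cite{BL}. Here the $\zeta_r$ are
independent chi variables with $r$ degrees of freedom, $\zeta=\sqrt2\zeta_1$ for odd $N'$, and
$\zeta=\zeta_1(\zeta_1^2+2\zeta_{N'}^2)^{1/2}$ for even $N'$. Stirling's formula gives
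\[
M_N\sim\frac{2^n(2n-1)!!}{\prod_{l=0}^{2n-1}(2l+1)!!}\,
\big(N^{N'}N'!\big)^n\Big(\frac{2N}\pi\Big)^{n/2}N^{n(2n-1)},
\qquad\text{so that}\qquad C_NM_N\to c_n .
\]

\emph{Step 4: domination.} The symmetry of $\Sigma$ is equivalent to two conditions. The first is
that $Z+\Psi^*b_0k\Psi$ be Hermitian. It fixes $Z-Z^*$, and since
$\|Z\|_2^2=\Re\tr Z^2+\frac12\|Z-Z^*\|_2^2$, it bounds $Z$ by $C(1+\|b_0\|\|k\|)$ on the support of $F$.
The second is that $\Psi^T\Sigma\Psi$ be symmetric. It fixes the Gaussian matrix $\Psi^TA_0\Psi$,
whose inverse covariance is polynomially bounded in $X$. So are the Jacobians of these
substitutions. By Step 3 the averaged determinants, divided by $M_N$, are polynomially bounded in
all variables, uniformly in $N$. Finally, the left side of Eq.~(\ref{tilt}) is at most
$(1+r/N)^{-N'/2}$ with $r=\|k\|_2^2+\frac\epsilon2\tr I^TI$. For every $l$ this is at most
$C_l(1+r)^{-l}$ once $N$ is large. Dominated convergence in Eq.~(\ref{real}) gives Eq.~(\ref{Rn}).
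\end{proof}

\subsection{Mean density}

Let $f$ be the $m$-fold convolution of $e^{-2|y|}$, so that
$\int e^{2\nu y}f(y)dy=(1-\nu^2)^{-m}$ for $|\nu|<1$. Put
$\phi(s)=\int_0^s(s-c)^me^{-\epsilon c}dc$.

\begin{theorem}\label{dens}
The mean density of $\Xi_{m,\epsilon}$ is $\rho(y)/\pi$, where
\begin{gather}
\rho(y)=\frac{f(y)}2\int_{-1}^1(1-\nu^2)^me^{2y\nu}d\nu
+\frac d{dy}\big[\mathcal A(y)\mathcal B(y)\big],\label{rho}\\
\mathcal A(y)=y\int_1^\infty f(yX)e^{-\epsilon(X^2-1)}dX,\qquad
\mathcal B(y)=\frac12\int_{-1}^1\phi'(1-\nu^2)e^{2y\nu}d\nu .\nonumber
\end{gather}
In particular, almost surely no zero is real.
\end{theorem}

\begin{proof}
Take $n=1$ and $Z=x+iy$. Then
\[
I=\begin{pmatrix}0&\gamma^{-1}\\-\gamma&0\end{pmatrix},\quad
\ell=\frac{\sqrt{1+\gamma^2}}2\,(1,\,i/\gamma),\quad
(I+i)\ell^T=2iX^2\Psi,\quad \ell A_0\bar\Psi=-iXA_{12}.
\]
We have $\Sigma_{12}-\Sigma_{21}=2(yX+\omega)$, where
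$\omega=\frac12[(b_0k)_{12}-(b_0k)_{21}]$ has density $f$.

The matrix $Q$ is uniform on the four-sphere $\nu^2+q+c=1$, where $\nu=Q_{11}=-Q_{22}$,
$q=|Q_{12}|^2$ and $c=|Q_{14}|^2$. The pair $(\nu,c)$ has density $3/4$ on $0<c<1-\nu^2$, and the
exponential in Eq.~(\ref{P}) is $e^{\epsilon/2-\epsilon c+2y\nu}$.

To evaluate the Pfaffian, we reverse the order of the two integrations that produced it. Let
$\mathbf a_j,\mathbf b_j$ be the columns of $a_1,b_1$, and put $\xi=A_1\bar\Psi$, $\beta=\ell b_0$
and $\eta=k\ell^T$. The first column of $u$ is $\sum_j\eta_j\mathbf b_j-2iX^2\bar\xi$. Write
$\Gamma_{rs}=(r^T\chi)(\bar\chi^Ts)$ for the variables with $\mu=1$. Expand
$\det(h-u^T(H'-z)^{-1}v)$ in minors of $u^T(H'-z)^{-1}v$. Each minor is represented by a product
of $\Gamma$'s, and $\Gamma_{rs}\Gamma_{r's'}=-\Gamma_{rs'}\Gamma_{r's}$. So $\mathcal J/2i$ is
represented, up to sign, by
\begin{equation}
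\mathcal D=\big(y+iXA_{12}-2iX^2\Gamma_{\bar\xi\xi}\big)\prod_l\Gamma_{\mathbf a_l\mathbf b_l}
+\sum_j\big(\beta_j-\eta_j\Gamma_{\mathbf b_j\mathbf b_j}\big)\Gamma_{\mathbf a_j\xi}
\prod_{l\ne j}\Gamma_{\mathbf a_l\mathbf b_l}.
\end{equation}
The Pfaffian is $4\av{|\mathcal D|^2}$, where the conjugate factor is built from the variables with
$\mu=2$ and the average is over $a_1,b_1,A_1$. At $\hat Q=iQ$, Wick's rule gives
\begin{gather*}
\av{\Gamma_{\mathbf{bb}}}=i\nu,\qquad \av{|\Gamma_{\mathbf{bb}}|^2}=\nu^2+q+c=1,\qquad
\av{|\Gamma_{\mathbf{ab}}|^2}=q,\qquad \av{|\Gamma_{\mathbf a\xi}|^2}=\frac{\epsilon q}2,\\
\av{\Gamma_{\bar\xi\xi}}=\frac{i\epsilon\nu}2,\qquad
\av{|\Gamma_{\bar\xi\xi}|^2}=\frac{\epsilon^2}4\big(\nu^2+q+|\Psi^T\Psi|^2c\big)
=\frac{\epsilon^2}4\Big(1-\frac c{X^2}\Big).
\end{gather*}
Cross terms between the $m+1$ summands of $\mathcal D$ are odd in some $\mathbf b_j$ and vanish. Also
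$\sum_j\Im\beta_j\bar\eta_j=-X\omega$, which equals $yX^2$ on the support of the $\delta$ function.
Therefore
\[
\av{|\mathcal D|^2}=q^m\Big[y^2+X^2A_{12}^2+\epsilon X^2y\nu+\epsilon^2X^2(X^2-c)
+\frac\epsilon2\big(|\beta|^2+|\eta|^2\big)\Big].
\]

A joint rotation of $b_0$ and $k$ by $\pi/2$ preserves $\omega$. So $|\beta|^2+|\eta|^2$ may be replaced
by $X^2r$, with $r=\frac12(\|b_0\|_2^2+\|k\|_2^2)$. Differentiation of the scaling identity
$\av{e^{(1-\sigma)r}\delta(\omega-\theta)}=\sigma^{1-2m}f(\sigma\theta)$ at $\sigma=1$ gives
$\av{r\,\delta(\omega-\theta)}=(2m-1)f(\theta)-\theta f'(\theta)$. Since $c_1=2/3\pi$, Eq.~(\ref{Rn})
becomes
\begin{multline}
\rho(y)=\int_1^\infty dX\int_{-1}^1d\nu\int_0^{1-\nu^2}dc\,(1-\nu^2-c)^m\,e^{2y\nu-\epsilon(X^2-1+c)}\\
\times\Big[y^2+\epsilon X^2(m+y\nu)+\epsilon^2X^2(X^2-c)-\frac\epsilon2X^3\partial_X\Big]f(yX).
\label{joint}
\end{multline}

The function $\phi$ satisfies
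\[
\phi'+\epsilon\phi=s^m,\qquad \epsilon\int_0^sc\,(s-c)^me^{-\epsilon c}dc=(m+1)\phi-s\phi' .
\]
Use the second identity, at $s=1-\nu^2$, to integrate over $c$. Under $\int d\nu\,e^{2y\nu}$,
integration by parts replaces $y\phi$ by $\nu\phi'$ and $y\nu\phi$ by $\nu^2\phi'-\phi/2$. With
$V=f(yX)e^{2y\nu-\epsilon(X^2-1)}$, the integrand becomes
\[
-\frac12\partial_X\big[(\epsilon X^3\phi+X\phi')V\big]+\frac12\partial_y\big[y\phi'V\big].
\]
Here we used $\partial_X[Xf(yX)]=\partial_y[yf(yX)]$. The boundary term at $X=1$ is the first term of
Eq.~(\ref{rho}), and the remainder is the second.
\end{proof}

For $m=1$ one more integration by parts gives
$y\mathcal B=\frac12\int_{-1}^1\nu\,e^{2y\nu-\epsilon(1-\nu^2)}d\nu$, and Eq.~(\ref{rho1}) follows.

A bounded continuous function of $X$ can be carried through the whole proof. Hence Eq.~(\ref{joint}),
without the integral over $X$, is the limiting joint density of $y$ and $X$ in the Gaussian model.
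Given $X$, the wave at a zero is a uniformly rotated vector (\ref{frame}). This is the form of wave
function assumed in Ref.~\cite{KF}, here with a parameter that is correlated with the width of the
phase step.

\subsection{Weak and strong fields}

The product $\mathcal{AB}$ vanishes as $|y|\to\infty$, so $\int\rho\,dy=1$ at every field. For fixed
$y$ it is $O(\epsilon^{-2})$ as $\epsilon\to\infty$, and only the first term of Eq.~(\ref{rho})
survives. For $m=1$ that term coincides, after rescaling, with the unitary result of Ref.~\cite{FSK}
for one perfect channel and one perfect absorber.

As $\epsilon\to0$, the function $\mathcal A$ develops a unit jump at $y=0$. Thus $\rho$ acquires a
$\delta$ component, as it does for real asymmetric matrices \cite{Efetov}. Equation~(\ref{rho})
resolves this component. Substituting $\theta=yX$ in $\mathcal A$, we find for every $w>0$
\begin{equation}
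\lim_{\epsilon\to0}\int_{|y|<w\sqrt\epsilon}\rho(y)\,dy
=\frac{(2m)!!}{(2m+1)!!}\int_{-\infty}^\infty f(\theta)\,e^{-\theta^2/w^2}d\theta .
\label{weak}
\end{equation}
The signed width of a narrow lapse is therefore distributed as $\theta\sqrt{\epsilon/\mathcal E}$, where
$\theta$ has density $f$ and $\mathcal E$ is an independent exponential variable of mean one. For $m=1$
two thirds of the zeros are of this kind, and
\begin{equation}
\rho(0)=\frac23+2\int_1^\infty e^{-\epsilon X^2}dX\int_0^1\nu^2e^{\epsilon\nu^2}d\nu .
\end{equation}
This is finite at any nonzero flux and behaves as $\sqrt\pi/(3\sqrt\epsilon)$ in a weak field.

\section{Logarithmic conductance of a quantum dot}

Let $m=1$ and $E=0$. By translation invariance the origin is almost surely not a limiting level. So
$|t(0)|^2$ converges in law to the conductance $g$ computed from the limiting matrix $K(0)$. The
transparencies of the contacts are $T_{R,L}=4\alpha_{R,L}/(1+\alpha_{R,L})^2$.

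\begin{theorem}\label{cond}
For $m=1$, $E=0$ and all $\alpha_R,\alpha_L,\epsilon>0$, the limiting conductance satisfies
\begin{equation}
\av{\ln g}=\ln(T_RT_L)-1-2\int_1^\infty dX\int_0^1d\nu\,
\frac{\nu^2\,e^{-\epsilon(X^2-\nu^2)}}{X^2-\nu^2}.
\label{lng}
\end{equation}
\end{theorem}

\begin{proof}
We have $|t|^2=4\alpha_R\alpha_L|K_{ab}|^2e^{-2\Re L}$, where
$L=\tr\ln(1-i\alpha^{1/2}K\alpha^{1/2})$. In the upper half-plane $|t|\le1$, $\Re L\ge0$ and
$|\Im L|\le\pi$. By Eqs.~(\ref{quad}) and (\ref{far}), $K(iy)\to i1_2$ in probability as $y\to\infty$.

We first use an argument from Ref.~\cite{AW}. Let $\Phi$ be a random Herglotz function whose law is
translation invariant, and let $\Phi(iy)$ tend in probability to a constant $\Phi_\infty$. For
$\delta>0$ the mean of the bounded function $\Phi/(1-i\delta\Phi)$ is analytic and independent of
$\Re z$, hence constant. Letting $y\to\infty$ and then $\delta\to0$, we obtain
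$\av{\Im\Phi}\le\Im\Phi_\infty$ by Fatou's lemma.

For $\Phi=ie^{L/4}$ this bounds $\av{e^{\Re L/4}}$ uniformly in $z$. So the variables $L(z)$ are
uniformly integrable, and $\av{L(z)}$ is constant for the same reason as before. It equals
$\ln[(1+\alpha_R)(1+\alpha_L)]$, also at $z=0$.

It remains to find $U(y)=\av{\ln|K_{ab}(iy)|^2}$ at $y=0$. Given $G$, the ratio $K_{ab}/\|G\|_2$ is a
Gaussian bilinear form with unit mean square. By the Carbery--Wright inequality \cite{CW}, its modulus
is less than $\delta$ with probability at most $C\delta^{1/2}$. Next, $y\|G(iy)\|_2^2=\Im\tau(iy)$ has
mean at most one. Since $\Im\tau(iy)/y$ decreases, Eq.~(\ref{far}) at height $y/2\delta$ shows that
$\operatorname{Prob}(\Im\tau(iy)<\delta)\le C\delta$ for $y\ge1$. Hence the variables
$\ln(y|K_{ab}(iy)|^2)$, $y\ge1$, are uniformly integrable. So are the variables $\ln|K_{ab}(iy)|^2$,
$y\le1$: bound them above by means of $|t|\le1$, and below by means of $\|G(iy)\|_2\ge\|G(i)\|_2$. In
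particular $U$ is continuous at zero.

For large $y$, Eq.~(\ref{far}) allows us to replace $\sqrt y\,K_{ab}(iy)$ by
$\sqrt y\sum_ja_jb_j/(s_j-iy)$. In probability, $y\sum_j|s_j-iy|^{-2}\to1$ and
$y\sum_j(s_j-iy)^{-2}\to0$. By Lindeberg's theorem the limit is a standard complex Gaussian variable.
Therefore $U(y)=-\ln y-\gamma_E+o(1)$, where $\gamma_E$ is Euler's constant.

Off the real axis, the Laplacian of $\ln|K_{ab}|^2$ is $4\pi$ times the counting measure of the zeros.
By translation invariance, $U''=4\rho$ for $y>0$. With $\rho$ from Eq.~(\ref{rho1}), the only solution
with the required behavior at infinity is
\[
U(y)=\ln4-1+\frac12\int_{-1}^1\frac{1+\nu}{1-\nu}\big(e^{-2y(1-\nu)}-1\big)d\nu
-\int_1^\infty dX\int_{-1}^1d\nu\,\frac{\nu\,e^{-2y(X-\nu)-\epsilon(X^2-\nu^2)}}{X-\nu}.
\]
Indeed, the third term is $1-\ln4y-\gamma_E+o(1)$ and the last term tends to zero. Setting $y=0$ and
symmetrizing in $\nu$ gives Eq.~(\ref{lng}).
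\end{proof}

As the field grows, $\av{\ln(g/T_RT_L)}$ rises from $-2$ to $-1$. For ideal contacts these are the
values given by the known conductance densities $1/(2\sqrt g)$ and $1$ of the two circular ensembles
\cite{Been}. In a weak field
\begin{equation}
\av{\ln g}=\ln(T_RT_L)-2+\frac23\sqrt{\pi\epsilon}+O(\epsilon),
\end{equation}
so the typical conductance is linear in the modulus of the flux. A cusp of similar origin is known in
hopping conduction \cite{NSS}. Equation~(\ref{lng}) shows that the whole curve is the same for tunnel
contacts as for open ones, up to an additive constant.

\section{Conclusions}

For the random-matrix dot of Sec.~II, the transmission zeros in the orthogonal--unitary crossover form
a universal point process, whose correlation functions are given by Eq.~(\ref{Rn}). Its mean density is
the unitary density plus the derivative of a product of two single integrals. Any nonzero field removes
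all zeros from the real axis. In a weak field the phase lapses acquire widths proportional to the flux,
with the distribution (\ref{weak}), and for single-channel leads the logarithmic magnetoconductance is
given by Eq.~(\ref{lng}).

We have not simplified the integrals (\ref{Rn}) for $n\ge2$. Their behavior at large separations, which
governs the fluctuations of the transmission phase over many resonances, remains to be determined.
Interactions between electrons are not included in the model.

\end{document}
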